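# Neuronal correlations set the half-life of memory growth and the hierarchy of nonlinear capacities in infinite Gaussian recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations of reservoir recurrent neural networks suggest that the root mean square correlation $\rho$ between neurons controls how computational capacity grows with the number $L$ of readout neurons. We prove a corrected form of this hypothesis, in which $\rho$ is supplemented by the memory capacity $m$ of one neuron. In every reservoir with randomly chosen readouts, the half-life of memory growth is at least $m/\rho^2$. Our other results concern infinite networks with independent Gaussian weights, Gaussian white input, a smooth odd sigmoid such as tanh, and $m$ bounded away from one. There the half-life is also at most a constant times $m/\rho^2$, uniformly in gain, input strength and noise. The reported inverse proportionality to $\rho$ therefore holds only while $m/\rho$ stays bounded. As $\rho\to0$, the memory curve on the scale of the half-life becomes an explicit function of $m$ and $\rho$. If $m$ also stays positive, which places the network near the critical gain, we obtain the capacity of every fixed degree, up to an error $o(L)$, for $L$ polynomial in $1/\rho$. Unless the cubic nonlinearity vanishes in this limit, each odd degree $D$ stops growing linearly at $L\asymp\rho^{-2D}$, and all higher odd degrees grow supralinearly as it does so.

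## I. Introduction

A reservoir computer trains only a linear readout of a fixed dynamical system. Its standard benchmarks are the memory capacity [1] and the information processing capacities of higher polynomial degree [2]. Readouts are often expensive, so one wants to know how these capacities depend on their number $L$. Mean-field theories for a few readouts [3–5] neglect correlations between neurons and predict linear growth. Correlations had been linked to memory by heuristic arguments and simulations [6].

Takasu and Aoyagi [7] used a cavity calculation to derive a sublinear memory curve for weak input and noise of order one. Outside that regime, they found numerically that the half-life of memory growth is inversely proportional to the correlation level $\rho$. They also observed that nonlinear capacities rise supralinearly and in order of degree, even in noisy and chaotic networks. They proposed that correlations govern both effects, and left the nonlinear capacities underived. Similar behavior has since been reported for compressed photonic readouts [8].

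In this study, we prove a two-sided half-life law for their canonical network and identify its correct scale, $m/\rho^2$. We then derive limiting curves for memory and for each nonlinear degree when correlations are weak. None of the results requires neuronal noise.

We build on the kernel description of wide recurrent networks [9,10], the link between composed kernels and branching processes [11], and deterministic equivalents for random projections [12,13]. Degree-by-degree transitions are known for static kernel regression in high dimension [14,15]. Our task is to control the recurrent kernel uniformly in the network parameters and to express it through measurable quantities.

## II. Model setup

We consider the network of Ref. [7],

$$
x_i(t)=\sum_{j=1}^N J_{ij}\phi(x_j(t-1))+u_is(t)+\xi_i(t). \tag{1}
$$

The variables $J_{ij}\sim\mathcal N(0,g^2/N)$, $u_i\sim\mathcal N(0,1)$, $s(t)\sim\mathcal N(0,\sigma_s^2)$ and $\xi_i(t)\sim\mathcal N(0,\sigma_n^2)$ are independent, with $g,\sigma_s>0$ and $\sigma_n\ge0$.

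The activation $\phi$ is fixed. It is odd, increasing and concave on $[0,\infty)$, with $\phi'(0)=1$ and $\phi(\infty)=1$. We also require five bounded continuous derivatives and $\phi'''(0)\ne0$. Both tanh and the scaled error function qualify.

The network starts from $x(-T)=0$ and is read at time $0$. Angular brackets average over input and noise at fixed weights. A target $f$ with $\langle f^2\rangle=1$ has capacity

$$
a^\top C^{-1}a,\qquad a_i=\langle x_if\rangle,\quad C_{ij}=\langle x_ix_j\rangle,\quad i,j\le L.
$$

This is the squared norm of the projection of $f$ onto the readouts. We sum it over the normalized Hermite products of degree $D$ in past inputs and average over weights. The result is $\mathrm{IPC}_D(L)$, and $\mathrm{MC}=\mathrm{IPC}_1$. Even degrees vanish by symmetry. Define

$$
m=\mathrm{MC}(1),\qquad \rho^2=\mathbb E\frac{C_{12}^2}{C_{11}C_{22}},\qquad r(L)=\frac{\mathrm{MC}(L)}{mL}.
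$$

The *half-life* $L_{\rm half}$ is the least $L$ with $r(L)\le1/2$.

The *infinite network* is the limit $N\to\infty$ followed by $T\to\infty$, at fixed $L$ and fixed parameters. Appendix A shows that this limit exists. All further limits are taken afterwards.

## III. The half-life law

One direction of the law holds regardless of the dynamics. It therefore covers the ReLU, heavy-tailed and reciprocal networks of Ref. [7].

**Theorem 1.** *Draw the readouts independently and uniformly from the units of any reservoir whose signals are centered and have finite, nonzero variance. Define $\rho$ from two independent draws, and suppose $m>0$. Then*

$$
r(L)\ge\frac1{1+(L-1)\min(\rho,\rho^2/m)},\qquad
L_{\rm half}\ge1+\max\Big(\frac1\rho,\frac m{\rho^2}\Big). \tag{2}
$$

*The same bounds hold for the infinite network.*

*Proof.* Normalize each readout to a unit-variance signal $\hat x_i$. Let $\hat K=\mathbb E\,\hat x\otimes\hat x$, so that $\|\hat K\|_{\rm HS}=\rho$. For any trial output $z$, the capacity of $f$ is at least $2\langle zf\rangle-\langle z^2\rangle$.

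Choose $z=t\sum_i\langle\hat x_if\rangle\hat x_i$. Taking expectations and summing over the normalized delayed inputs $f$ gives

$$
\mathrm{MC}(L)\ge 2tLm-t^2L\,[m+(L-1)\Sigma],\qquad \Sigma=\sum_f\langle f,\hat K^2f\rangle .
$$

We have $\Sigma\le\min(\rho^2,\rho m)$, and optimizing over $t$ gives Eq. (2). In the infinite network, the readouts are independent copies with mutually orthogonal private parts (Appendix A). The same calculation applies, with $\hat K$ formed from their shared parts. ∎

The bound resembles the classical pooling formula for correlated neurons [16]. Another inequality between memory and state fluctuations is given in Ref. [17].

A converse must use the dynamics, because a noise-free linear network has $r(L)=1$ however strongly its neurons are correlated [1]. For Eq. (1), it is enough to exclude $m$ close to one.

**Theorem 2.** *For every $\delta>0$ there is a constant $C(\phi,\delta)$ such that the infinite network satisfies*

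$$
\frac m{\rho^2}\le L_{\rm half}\le C(\phi,\delta)\,\frac m{\rho^2} \tag{3}
$$

*for all $g,\sigma_s,\sigma_n$ with $m\le1-\delta$.*

One constant thus serves the ordered, chaotic and noisy regimes. The proof is in Appendix C.

## IV. Two numbers determine the memory curve at weak correlation

From $m$ and $\rho$, form the geometric sequence

$$
q=\max\Big(0,\frac{m^2-\rho^2}{m^2+\rho^2}\Big),\qquad \lambda_d=m(1-q)q^d\quad(d\ge0).
$$

Define $\kappa>0$ and $\Lambda(m)>0$ by

$$
L=\sum_{d\ge0}\frac{\lambda_d}{\lambda_d+\kappa}+\frac{1-m}{\kappa},\qquad
\frac{\Lambda}{e^{\Lambda}-1}=\frac{1-m}{2-m}. \tag{4}
$$

**Theorem 3.** *Fix $\delta,A>0$. Along any sequence of infinite networks with $\rho\to0$ and $m\le1-\delta$,*

$$
\mathrm{MC}(L)=(1+o(1))\sum_{d\ge0}\frac{\lambda_d}{\lambda_d+\kappa} \tag{5}
$$

*uniformly for $1\le L\le Am/\rho^2$. Moreover,*

$$
1\le L_{\rm half}\,\rho^2/m\le\Lambda(m)+o(1). \tag{6}
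$$

*The upper bound is asymptotically attained if $\rho/m\to0$, and the lower bound if $\rho/m\to1$.*

The proof is in Appendix C. Gain, noise and activation enter Eq. (5) only through $m$ and $\rho$. It does not matter whether the remaining variance $1-m$ comes from noise, chaos or nonlinear functions of the input.

When $m\to0$, we have $L\kappa\to1$, and Eq. (5) becomes $\sum_dL\lambda_d/(1+L\lambda_d)$. Its expansion in $L$ is the series of Ref. [7], but the formula remains valid where that series diverges. Since $\Lambda(0)=1.256\ldots$, the ratio $m/\rho^2$ then predicts the half-life to within 26%.

Every limit $m\in(0,1)$ can occur together with $\rho\to0$ (Appendix D). In that case $L_{\rm half}$ grows like $\rho^{-2}$, so no general bound $L_{\rm half}\le C/\rho$ holds. Also, $\Lambda(m)\to\infty$ as $m\to1$, so the restriction on $m$ in Theorem 2 cannot be removed.

## V. The hierarchy of nonlinear capacities

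Now let $\rho\to0$ while $m$ converges to a limit in $(0,1)$, again written $m$. Put

$$
\tau=\frac{m^2}{2\rho^2},\qquad b=\lim\big[1-m(1+\sigma_n^2/\sigma_s^2)\big], \tag{7}
$$

assuming that the limit exists. Such sequences have $g\to1$ and $0\le b\le1-m$, and all these pairs $(m,b)$ occur. Without noise, $b=1-m$. The usual mean-field criterion for chaos [18] changes sign at $b=1/3$, so both sides of that transition are included.

The limiting curves are described by a branching process. Each individual lives for an exponential time of mean one. It then ends in an input leaf with probability $m$, ends in a noise leaf with probability $1-m-b$, or splits into three with probability $b$.

Let $\pi_D(t_1<\dots<t_D)$ be the density for the process to end with input leaves at exactly these times and no noise leaf. It vanishes for even $D$. We have $\pi_1(t)=me^{-t}$, and for $D\ge3$,

$$
\pi_D(\mathbf t)=b\int_0^{t_1}e^{-z}\sum\pi(\mathbf t'-z)\,\pi(\mathbf t''-z)\,\pi(\mathbf t'''-z)\,dz .
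$$

The sum runs over ordered partitions of $\mathbf t$ into three sets of odd size. For example, $\pi_3=3bm^3e^{-t_1-t_2-t_3}(e^{2t_1}-1)$. Counting ternary trees gives the total masses

$$
p_{2k+1}=\int\pi_{2k+1}=\frac1{2k+1}\binom{3k}{k}m^{2k+1}b^k .
$$

Set

$$
\nu_D=1-\sum_{j\le D}p_j>0,\qquad \Phi_D(y)=\int\frac{\pi_D}{1+y\pi_D}\,d\mathbf t .
$$

**Theorem 4.** *Take infinite networks with $\rho\to0$, with $m$ converging in $(0,1)$, and with the limit $b$ of Eq. (7). Fix an odd $D$, and suppose that $L/\tau^{D-2}\to\infty$ and $L/\tau^D\to\ell\in[0,\infty)$. Let $y\ge0$ be the unique solution of $y[\nu_D+\Phi_D(y)]=\ell$. Then, for every fixed odd $j$,*

$$
\frac{\mathrm{IPC}_j(L)}{L}\longrightarrow\frac1{\nu_D+\Phi_D(y)}\times
\begin{cases}0,&j<D,\\ \Phi_D(y),&j=D,\\ p_j,&j>D.\end{cases} \tag{8}
$$

The proof is in Appendix D. For $b>0$, Eq. (8) accounts for both observations of Ref. [7] in this limit.

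*Sequential order.* The masses $p_1,p_3,\dots$ strictly decrease, because consecutive ratios are less than $\frac{27}4m^2b\le1$. Hence degree $D$ has the largest limiting share when $\tau^{D-2}\ll L\ll\tau^D$. It gives way to degree $D+2$ at $L\asymp\rho^{-2D}$.

*Supralinear rise.* The function $y\Phi_D(y)$ is increasing and strictly concave, so $y$ is a strictly convex function of $\ell$. For every odd $j>D$, we have $\mathrm{IPC}_j(L)/\tau^D\to p_j\,y(\ell)$. Each higher degree therefore grows supralinearly while degree $D$ levels off. This argument does not use the sum rule $\sum_j\mathrm{IPC}_j=L$, which can fail under noise or chaos.

## VI. Discussion

For the infinite Gaussian network, our results confirm the proposal of Takasu and Aoyagi once correlations are measured against single-neuron memory. The ratio $m/\rho^2$ fixes the half-life. Near the critical gain, $m^2/2\rho^2$ is the memory time, and its odd powers mark where successive degrees level off. The law $L_{\rm half}\asymp1/\rho$ describes the case of bounded memory time.

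Equation (5) treats everything except linear memory as private noise, in the spirit of linear equivalence for recurrent covariances [19]. Theorem 4 shows how a larger readout resolves part of this apparent noise into nonlinear computation.

Several questions remain open. We take $N\to\infty$ first, so finite-size correlations are absent. For ReLU, heavy-tailed and reciprocal networks, we prove only the lower bound on the half-life. Finally, the error in Theorem 4 is $o(L)$, which does not resolve the slow growth of a degree after it levels off.

## APPENDIX A: STATISTICS OF THE INFINITE NETWORK

### 1. Tree expansion

Write $s_k=s(-k)$, $e_k=s_k/\sigma_s$ and $e_S=\prod_{k\in S}e_k$. Let $H$ be the $L^2$ space of the input history, and let $P_D$ be the projection onto degree $D$. With $Z\sim\mathcal N(0,1)$, put

$$
Q(v)=\mathbb E\phi(\sqrt vZ)^2,\qquad a_j(v)=v^{-j/2}\,\mathbb E[\phi(\sqrt vZ)\mathrm{He}_j(Z)] .
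$$

Then $Q(v)=\sum_{j\ \rm odd}a_j^2v^j/j!$, and $a_j=\mathbb E\phi^{(j)}(\sqrt vZ)$ for $j\le5$. For two input histories $s,s'$, define

$$
\begin{aligned}
V_k&=s_k^2+\sigma_n^2+g^2Q(V_{k+1}),\\
K_k&=s_ks_k'+g^2\sum_j\frac{a_j(V_{k+1})a_j(V'_{k+1})}{j!}K_{k+1}^j,
\end{aligned} \tag{A1}
$$

with $V_T=K_T=0$. As $T\to\infty$, $V_k$ increases to a stationary limit bounded by $s_k^2+\sigma_n^2+g^2$. It depends only on the absolute values of the inputs.

Given $s$, grow a random plane tree from a root at depth zero. Independently, each node at depth $k$

- is an input leaf with probability $\alpha_k=s_k^2/V_k$;
- is a noise leaf with probability $\sigma_n^2/V_k$;
- has $j$ children with probability $g^2a_j(V_{k+1})^2V_{k+1}^j/(j!\,V_k)$.

Call this law $\mathbb P_s$. A tree $\mathfrak t$ is *complete* if it is finite and has no noise leaf. For such a tree, set

$$
F_{\mathfrak t}(s)=\prod_{\text{internal nodes}}\frac{g\,a_j(V_{k+1})}{\sqrt{j!}}\prod_{\text{leaves}}s_k .
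$$

The powers of $V$ cancel between parents and children, so $F_{\mathfrak t}^2=V_0\mathbb P_s(\mathfrak t)$. Iterating Eq. (A1) shows that $K_0$ is the kernel of

$$
K=\sum_{\mathfrak t\ \rm complete}F_{\mathfrak t}\otimes F_{\mathfrak t}.
$$

For $T=\infty$, we define $K$ by this sum. It converges absolutely and satisfies Eq. (A1). Put $\nu=\mathbb EV_0-\operatorname{Tr}K\ge\sigma_n^2$.

The *Gaussian model* $(K,\nu)$ consists of independent Gaussian vectors $X_i\sim\mathcal N(0,K)$ in $H$, with

$$
C_{ij}=\langle X_i,X_j\rangle+\nu\delta_{ij},\qquad a_i=\langle X_i,f\rangle .
$$

### 2. Deep trees

Sign changes of $s_0,\dots,s_{n-1}$ split $H$ into orthogonal blocks $H_S$, where $S\subset[0,n)$ lists the coordinates in which a function is odd. Each $F_{\mathfrak t}$ lies in one block. Its label $S(\mathfrak t)$ is the set of depths below $n$ carrying an odd number of input leaves. Thus $K$ is block diagonal. So is $P_D$, which vanishes on $H_S$ when $|S|>D$.

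Let $K^{\ge n}$ be the contribution of trees reaching depth $n$, and put $\Theta_n=\mathbb E\big[V_0\prod_{k<n}(1-\alpha_k/4)\big]$.

**Lemma 1.** *We have $\|K^{\ge n}\|\le\Theta_n$ and $\operatorname{Tr}P_DK^{\ge n}\le2^D\Theta_n$. In particular, $\langle e_d,Ke_d\rangle\le\Theta_d$.*

*Proof.* Among $z\ge1$ nodes, the number of input leaves is odd with probability $[1-(1-2\alpha)^z]/2$. All of them are input leaves with probability $\alpha^z$. Treating $\alpha\le1/2$ and $\alpha>1/2$ separately gives, for either parity,

$$
\mathbb P(\text{that parity, and not all nodes are input leaves})\le1-\alpha/2 .
$$

Multiplying over depths bounds the trace of each block of $K^{\ge n}$ by $\Theta_n$.

If odd parity is instead given weight $1/2$, the expected weight of surviving one level is at most $1-\alpha/4$. Therefore

$$
\mathbb P_s(\text{depth $n$ is reached},\ |S|\le D)\le2^D\prod_{k<n}(1-\alpha_k/4). \tag{A2}
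$$

This proves the second bound. Finally, only trees with a leaf at depth $d$ can overlap with $e_d$. ∎

### 3. The large-network limit

**Lemma 2.** *As $N\to\infty$ and then $T\to\infty$, the quantities $\rho$ and $\mathrm{IPC}_D(L)$ converge to those of the Gaussian model with $T=\infty$.*

*Proof.* We use the following form of the wide-network limit, which follows from the master theorem of Ref. [10] and exchangeability. Fix $T$, and run finitely many input histories on the same weights with independent noise. The final states of $L$ given neurons converge in law to independent centered Gaussian vectors, with variances $V_0$ and covariances $K_0$.

All moments are bounded uniformly in $N$. Indeed, orthonormalize the successive vectors $\phi(x(t))$. Their images under $\sqrt NJ/g$ are independent standard Gaussian vectors. Hence the recurrent input to a neuron is at most $g$ times the norm of a standard Gaussian vector in $\mathbb R^T$.

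Mixed moments of the $C_{ij}$ and $a_i$ are averages over finitely many such runs. They converge to the moments of the Gaussian model, which determine its law. Capacities are bounded, and they are continuous wherever $C$ is invertible. The limiting $C$ is almost surely invertible for $T\ge L$, since the one-leaf trees give $T$ nonzero orthogonal features. This settles $N\to\infty$.

For $T\to\infty$, use the same Gaussian coefficient for each tree at every $T$. The weights $V_0\mathbb P_s(\mathfrak t)$ of trees cut at depth $n$ converge pointwise, and so does their total expectation $\mathbb EV_0$. By Scheffé's lemma, the part of $X_i$ from trees of height less than $n$ converges in mean square.

Since $\alpha_k\ge s_k^2/(s_k^2+\sigma_n^2+g^2)$, we have $\Theta_n\to0$ uniformly in $T$. By Lemma 1, the remaining part adds $(\operatorname{Tr}K^{\ge n})I$ to $C$, up to a mean square error $O(\Theta_n)$. Its projection onto degree $D$ also has mean square $O(\Theta_n)$. Hence $C$ and the vectors $P_DX_i$ converge in probability, which proves the claim. ∎

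## APPENDIX B: CAPACITY OF GAUSSIAN READOUTS

The following deterministic equivalent is of a known type [12,13]. We include a proof because we need relative errors without assuming $\nu>0$.

Normalize $\operatorname{Tr}K+\nu=1$, and let $\mu_j$ be the eigenvalues of $K$. Then $C=\nu I+\sum_j\mu_jz_jz_j^\top$, with independent standard Gaussian vectors $z_j\in\mathbb R^L$. The capacity of $f$ is $\langle f,Bf\rangle$, where

$$
B_{jl}=\sqrt{\mu_j\mu_l}\,z_j^\top C^{-1}z_l .
$$

By sign symmetry, $\mathbb EB$ is diagonal. Define $\kappa>0$ by

$$
L=\sum_jh_j+\nu/\kappa,\qquad h_j=\mu_j/(\mu_j+\kappa). \tag{B1}
$$

**Lemma 3.** *Consider a sequence of models and readout sizes with $\|K\|\to0$. Suppose that, for a fixed $\delta>0$ and some $\omega\to0$,*

$$
\nu+\sum_{\mu_j\le\omega/L}\mu_j\ge\delta . \tag{B2}
$$

*Then $\delta-\omega\le L\kappa\le1$, and $\mathbb EB_{jj}=(1+o(1))h_j$ uniformly in $j$. Consequently, for every orthogonal projection $P$,*

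$$
\mathbb E\operatorname{Tr}PB=(1+o(1))\operatorname{Tr}PK(K+\kappa)^{-1}.
$$

*Proof.* Equation (B1) gives $\delta\kappa/(\kappa+\omega/L)\le L\kappa\le1$, which proves the bounds on $\kappa$. Set

$$
C_j=C-\mu_jz_jz_j^\top,\qquad \Gamma_j=z_j^\top C_j^{-1}z_j,\qquad \Gamma=\operatorname{Tr}C^{-1}.
$$

The Sherman–Morrison formula gives $B_{jj}=\psi_j(\Gamma_j)$, where $\psi_j(t)=\mu_jt/(1+\mu_jt)$.

*Moment bounds.* Within the span of the eigenvectors counted in Eq. (B2), take the subspace orthogonal to $X_2,\dots,X_L$ and to eigenvector $j$. Let $\Pi$ project onto it. Then $1/(C_j^{-1})_{11}\ge\nu+\|\Pi X_1\|^2$.

The subspace has codimension at most $L$ in that span. Hence the last expression has conditional mean at least $\delta-\omega$, and its Gaussian components have variances at most $\omega/L$. Its Laplace transform is therefore at most

$$
(1+2t\omega/L)^{-(\delta-\omega)L/(2\omega)},
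$$

so each fixed negative moment is eventually bounded. It follows that $\Gamma_j/L$ and $\Gamma/L$ have bounded moments, uniformly in $j$. The same holds for $L/\Gamma\le\operatorname{Tr}C/L$.

*Bounded $L$.* Here $C_j\to I$ in probability and $L\kappa\to1$. The moment bounds give $\mathbb EB_{jj}=(1+o(1))L\mu_j$, as required.

*Diverging $L$.* Apply Bernstein's inequality to the small-eigenvalue part of $C_j$ on a net of $9^L$ unit vectors. A fixed deviation has probability at most $2\cdot9^Le^{-cL/\omega}$. Thus $C_j\succeq(\delta/2)I$ with probability tending to one.

On that event, $\operatorname{Var}(\Gamma_j\mid C_j)=O(L)$ and $0\le\operatorname{Tr}C_j^{-1}-\Gamma\le2/\delta$. Therefore $(\Gamma_j-\Gamma)/L\to0$ in probability. Since

$$
|\psi_j(\Gamma_j)-\psi_j(\Gamma)|\le h_j\,|\Gamma_j-\Gamma|\max(\kappa,1/\Gamma),
$$

the moment bounds give $\mathbb E|B_{jj}-\psi_j(\Gamma)|=o(h_j)$.

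Put $x=\kappa\Gamma$. Because $L=\sum_jB_{jj}+\nu\Gamma$, the quantity

$$
L-\sum_j\psi_j(\Gamma)-\nu\Gamma=(1-x)\Big[\frac\nu\kappa+\sum_j\frac{h_j(1-h_j)}{1-h_j+h_jx}\Big]
$$

has mean absolute value $o(L)$. By Eq. (B2), the bracket is at least $(\delta-o(1))L/\max(1,x)$. Hence $x\to1$ in probability, and then in mean. The inequality $|\psi_j(\Gamma)-h_j|\le h_j|x-1|$ finishes the proof. ∎

For $L=1$, we will use the identities

$$
m=\operatorname{Tr}P_1\mathbb EB,\qquad \rho=\|\mathbb EB\|_{\rm HS}. \tag{B3}
$$

## APPENDIX C: THE MEMORY CURVE AND ITS HALF-LIFE

### 1. Uniform estimates

In this subsection, implied constants depend only on $\phi$ and on the order of a moment. Write $\bar v=\min(v,1)$ and $R(v)=Q(v)-va_1(v)^2$.

The function $Q$ is concave, because the derivative of $\phi(\sqrt x)^2$ is the decreasing function $\phi'(\sqrt x)\phi(\sqrt x)/\sqrt x$. Also, $2a_1'=a_3=v^{-1/2}\mathbb E[Z\phi''(\sqrt vZ)]<0$. For all $v>0$,

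$$
\begin{gathered}
Q\asymp\bar v,\qquad R\asymp\bar v^3,\qquad 2Q(v/2)/Q(v)-1\asymp\bar v,\\
a_1\asymp(1+v)^{-1/2},\qquad -a_3\asymp(1+v)^{-3/2}.
\end{gathered} \tag{C1}
$$

Indeed, these quantities are positive and continuous. Near zero,

$$
Q=v+\phi'''(0)v^2+O(v^3),\qquad R=a_3^2v^3/6+O(v^5).
$$

At infinity, $Q\to1$, while $v^{1/2}a_1$ and $-v^{3/2}a_3$ both tend to $\sqrt{2/\pi}$.

From now on, $v$ is the unique positive solution of $v=\sigma_s^2+\sigma_n^2+g^2Q(v)$. Jensen's inequality gives $\mathbb EV_0\le v$. Put

$$
\varepsilon=\sigma_s^2/v,\qquad q_*=g^2a_1(v)^2,\qquad \tau_*=(1-q_*)^{-1},\qquad m_*=\varepsilon\tau_* .
$$

Then

$$
\frac1{\tau_*}=\varepsilon+\frac{\sigma_n^2}v+\frac{g^2R(v)}v\ge\frac{R(v)}{Q(v)}\gtrsim\bar v^2 . \tag{C2}
$$

In particular, $\varepsilon\le m_*\le1$ and $m_*\bar v\lesssim\sqrt\varepsilon$.

The vector $e_0$ is an eigenvector of $K$ with eigenvalue $\sigma_s^2$. For $L=1$, Cauchy–Schwarz gives $\langle e_0,\mathbb EBe_0\rangle\ge\sigma_s^2/(\mathbb EV_0+2\sigma_s^2)$. Hence

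$$
\min(m,\rho)\ge\varepsilon/3 . \tag{C3}
$$

**Lemma 4.** *Let $\Delta_k=V_k/v-1$ and $K_*=\sum_d\varepsilon q_*^d\,e_d\otimes e_d$. Along any sequence with $\varepsilon\to0$, and for each fixed $p\ge2$,*

$$
\|\Delta_k\|_p\lesssim\min\big(\sqrt\varepsilon,\ \varepsilon/\sqrt{\bar v}\big), \tag{C4}
$$

$$
\|K/v-K_*\|_{\rm HS}=o(\sqrt{\varepsilon m_*}),\qquad \operatorname{Tr}P_1K/v=(1+o(1))m_* . \tag{C5}
$$

*Proof.* We use stationarity and Rio's inequality [20]: if $p\ge2$ and $\mathbb E[Y\mid X]=0$, then

$$
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .
$$

*Step 1: the variance.* We have

$$
\Delta_k=\varepsilon(e_k^2-1)+g^2[Q(V_{k+1})-Q(v)]/v .
$$

By concavity, the second term has absolute value at most $(1-\varepsilon)|\Delta_{k+1}|$. Rio's inequality gives $\|\Delta_k\|_p\lesssim\sqrt\varepsilon$. Thus the *exceptional event* $|\Delta_k|>1/2$ has probability smaller than any fixed power of $\varepsilon$.

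By concavity and Eq. (C1), the same term is also bounded by

$$
(1-c\bar v)|\Delta_{k+1}|+c\bar v\,\mathbf 1\{\Delta_{k+1}<-1/2\}.
$$

A second application of Rio's inequality proves Eq. (C4).

*Step 2: a rough bound on the overlap.* Couple $s_k$ and $s_k'$ as Gaussians with correlation $\theta\in\{0,\sqrt\varepsilon\}$, independently over $k$. Put $c_k=K_k/\sqrt{V_kV_k'}\in[-1,1]$. Equation (A1) and Cauchy–Schwarz give

$$
c_k=\frac{s_ks_k'}{\sqrt{V_kV_k'}}+f_k,\qquad |f_k|\le\sqrt{1-\alpha_k}\,|c_{k+1}| .
$$

Condition on $|s_k|$, $|s_k'|$ and all deeper inputs. Then $f_k$ is fixed, and the sign of $s_ks_k'$ has mean between $0$ and $2\theta|e_ke_k'|$. The first term therefore has $L^p$ norm $O(\varepsilon)$, and its conditional mean has norm $O(\varepsilon^{3/2})$.

Given only the deeper inputs, the mean of $\alpha_k$ is at least $c\varepsilon$ whenever $V_{k+1}\le2v$. Therefore

$$
\|c_0\|_p^2\le C\varepsilon^2+\big[(1-c\varepsilon)\|c_0\|_p+C\varepsilon^{3/2}\big]^2 .
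$$

Hence $\|c_0\|_p\lesssim\sqrt\varepsilon$. By Hölder's inequality, the same bound holds for $Y_k=K_k/v$.

*Step 3: linearization.* Write $Y_k=\varepsilon e_ke_k'+q_*Y_{k+1}+E_k$. Outside the exceptional events, Eqs. (C1) and (C2) give

$$
|E_k|\lesssim\bar v\,(|\Delta_{k+1}|+|\Delta'_{k+1}|)\,|Y_{k+1}|+|Y_{k+1}|^3/\tau_* .
$$

On those events, $E_k$ is controlled by $V/v$ and $V'/v$ at depths $k$ and $k+1$, whose moments are bounded.

Let $Y_*=\varepsilon\sum_kq_*^ke_ke_k'$. It has mean $\theta m_*$ and satisfies $\|Y_*\|_p\lesssim\sqrt{\varepsilon m_*}$. Summing the errors yields

$$
\|Y_0-Y_*\|_p\lesssim m_*\sqrt{\bar v}\,\|Y_0\|_{2p}+\|Y_0\|_{3p}^3+\varepsilon^{10}. \tag{C6}
$$

By Step 2 and $m_*\bar v\to0$, the right side is $o(\sqrt{\varepsilon m_*})$. Taking $\theta=0$ and $p=2$ proves the first part of Eq. (C5).

We now know that $\|Y_0\|_p\lesssim\sqrt{\varepsilon m_*}$. Inserting this in Eq. (C6) improves the right side to $o(\sqrt\varepsilon\,m_*)$. For $\theta=\sqrt\varepsilon$, Mehler's formula gives

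$$
\theta\operatorname{Tr}P_1K/v\le\sum_D\theta^D\operatorname{Tr}P_DK/v=\mathbb EY_0=(1+o(1))\theta m_* .
$$

For the reverse bound, fix $M$ and sum over the first $\lceil M\tau_*\rceil$ delays. The Hilbert–Schmidt estimate shows that these contribute at least $(1-e^{-M}-o(1))m_*$. Now let $M\to\infty$. ∎

Lemma 3 with $L=1$ and Eq. (B3) show that, as $\varepsilon\to0$,

$$
m=(1+o(1))m_*,\qquad \rho^2=(1+o(1))\frac{\varepsilon m_*}{1+q_*}. \tag{C7}
$$

Together with Eq. (C3), this shows that $\rho\to0$ if and only if $\varepsilon\to0$.

### 2. Proof of Theorem 3

Divide $K$ and $\nu$ by $\mathbb EV_0=(1+o(1))v$. Let $K^\circ=\sum_d\lambda_d\,e_d\otimes e_d$.

Equation (C7) gives $(1-q)/(1-q_*)\to1$. Hence $\sum_d|\lambda_d-\varepsilon q_*^d|=o(m)$, with every term $O(\varepsilon)$. By Lemma 4,

$$
\|K-K^\circ\|_{\rm HS}=o(\rho),\qquad \operatorname{Tr}P_1K=(1+o(1))m .
$$

Take any sequence $L\le Am/\rho^2$, so that $L\varepsilon=O(1)$. The Hoffman–Wielandt inequality bounds the $\ell^2$ distance between the ordered spectra of $K$ and $K^\circ$ by $o(\rho)$. At most $\|K\|_{\rm HS}^2L^2/\omega^2$ eigenvalues of $K$ exceed $\omega/L$. Their sum is therefore at most $m+o(\rho^2L/\omega)$. If $\omega\to0$ slowly enough, Eq. (B2) holds with $\delta/2$, and Lemma 3 applies.

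Write $\kappa$ for the solution of Eq. (B1) and $\kappa^\circ$ for that of Eq. (4). These equations read

$$
L\kappa=1-\sum_j\frac{\mu_j^2}{\mu_j+\kappa},\qquad L\kappa^\circ=1-\sum_d\frac{\lambda_d^2}{\lambda_d+\kappa^\circ}.
$$

The derivative of $\mu^2/(\mu+\kappa)$ is at most $2\mu/\kappa$. Replacing the $\mu_j$ by the $\lambda_d$ thus changes the first equation by $o(\rho^2L)=o(1)$. By monotonicity of the terms in Eq. (4), the resulting residual has absolute value at least $(1-m)|1-\kappa/\kappa^\circ|$. Hence $\kappa/\kappa^\circ\to1$.

By the resolvent identity, $K\mapsto K(K+\kappa)^{-1}$ is $1/\kappa$-Lipschitz in both the Hilbert–Schmidt and trace norms. On the first $\lceil M\tau_*\rceil$ delays, replacing $K$ by $K^\circ$ therefore changes the capacity by $o(\sqrt{\tau_*}\rho L)=o(mL)$.

For either operator, the remaining delays contribute at most $(e^{-M}+o(1))m/\kappa$. The sum in Eq. (5) is of order $mL$, since $\lambda_d=O(\kappa)$. Letting $M\to\infty$ proves Eq. (5).

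For the half-life, use the solution $\kappa$ of Eq. (4) and set

$$
W=\sum_d\frac{\lambda_d/m}{1+\lambda_d/\kappa},\qquad \beta=\frac{2\sum_d\lambda_d^2}{m\kappa}.
$$

Equations (4) and (5) give

$$
r(L)=\frac W{1-m+mW}+o(1),\qquad \frac{L\rho^2}m=\frac{\beta W}{2r(L)}+o(1). \tag{C8}
$$

The interval $[q^{d+1},q^d]$ has length $\lambda_d/m$ and midpoint $\lambda_d/(\beta\kappa)$. Convexity therefore gives

$$
W\le\int_0^1\frac{dt}{1+\beta t}=\frac{\log(1+\beta)}\beta . \tag{C9}
$$

If $r(L)>1/2$, then $W\ge(1-m)/(2-m)-o(1)$, and so $\log(1+\beta)\le\Lambda(m)+o(1)$. Equations (C8) and (C9) now give $L\rho^2/m\le\Lambda(m)+o(1)$. Since $A$ is arbitrary and $m/\rho^2\to\infty$, this proves the upper bound in Eq. (6). The lower bound is Theorem 1.

If $\rho/m\to0$, then $q\to1$, and Eq. (C9) is an equality up to $o(1)$. At $L_{\rm half}$ the preceding inequalities reverse, so the upper bound is attained. If $\rho/m\to1$, then $q,m\to0$ and $r(L)=(1+L\rho^2/m)^{-1}+o(1)$, so the lower bound is attained. ∎

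### 3. Proof of Theorem 2

Suppose that $L_{\rm half}\rho^2/m\to\infty$ along a sequence with $m\le1-\delta$. Theorem 3 excludes any subsequence with $\varepsilon\to0$, so we may assume $\varepsilon\ge c>0$. Constants below are uniform along the sequence.

By Eq. (C3), $m$ is bounded below. It suffices to prove $\mathrm{MC}(L)\le CL^{2/3}$ along a subsequence, since this bounds $L_{\rm half}$.

*Step 1: forgetting.* Concavity gives

$$
V_k/v\le1+\varepsilon\sum_{j\ge0}(1-\varepsilon)^je_{k+j}^2 ,
$$

so $\mathbb Ee^{V_k/(4v)}\le C$. Outside an event of probability $Cne^{-\sqrt n/4}$, we have $\alpha_k\ge\varepsilon e_k^2/\sqrt n$ for all $k<n$. Lemma 1 and Cauchy–Schwarz yield

$$
\langle e_d,Ke_d\rangle\le Cv\,e^{-c\sqrt d}. \tag{C10}
$$

*Step 2: noise or nonlinearity persists.* Suppose that $\sigma_n^2/v+g^2R(v)/v\to0$ along a subsequence. Then $m_*\to1$. By Eq. (C1), we may further assume that $q_*\to0$ or $v\to0$.

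In the first case, $\varepsilon\to1$. In the second, $ga_1(V_k)-\sqrt{q_*}\to0$ in probability, and the one-leaf trees give $\langle e_d,Ke_d\rangle/v\ge\varepsilon q_*^d-o(1)$ for each $d$. Since $q_*\le1-c$, both cases give $\operatorname{Tr}P_1K\ge(1-o(1))v$.

The nonlinear and private variance of a neuron then has mean $o(v)$. Its total variance is at least $\langle X_1,e_0\rangle^2$, which is distributed as $\varepsilon vZ^2$. Thus $m\to1$, a contradiction. We may therefore assume that $\sigma_n^2/v$ or $g^2R(v)/v$ is bounded below.

*Step 3: conditioning of the readout.* In the notation of Appendix B, $\mathbb EB_{jj}\le\mu_j\,\mathbb E\operatorname{Tr}C_j^{-1}$. If $\sigma_n^2\ge cv$, then $\operatorname{Tr}C_j^{-1}\le CL/v$.

Otherwise, Eq. (C1) and $g^2Q(v)\le v$ give $v\ge c$ and $g^2\ge cv$. Consider trees whose root splits into three chains, ending at distinct depths in $[1,n]$. They give $\binom n3$ orthogonal features. By Jensen's inequality, Eq. (C1) and $\mathbb E\log(1+V_k)\le\log(1+v)$,

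$$
\|F_{\mathfrak t}\|^2\ge\exp\mathbb E\log F_{\mathfrak t}^2\ge ve^{-Cn}.
$$

Choose $n=O(L^{1/3})$ with $\binom n3\ge2L+2$. Each $C_j$ then dominates $ve^{-Cn}$ times an $L\times L$ Wishart matrix with $2L+1$ degrees of freedom. The inverse of that matrix has expected trace one.

In both cases, $\mathbb E\operatorname{Tr}C_j^{-1}\le e^{CL^{1/3}}/v$. With Eq. (C10), we obtain

$$
\mathrm{MC}(L)\le\sum_d\min\big(1,\ Ce^{CL^{1/3}-c\sqrt d}\big)\le C'L^{2/3}.
$$

This completes the proof. ∎

## APPENDIX D: THE NONLINEAR CAPACITIES

### 1. The critical window

Under the assumptions of Theorem 4, Eqs. (C2) and (C7) give

$$
m_*\to m,\qquad \tau_*/\tau\to1,\qquad v=O(\tau^{-1/2}),\qquad g\to1,\qquad \tau g^2R(v)/v\to b .
$$

Let $\mathbb P_*$ be the tree law with $V_k$ replaced by $v$ and $s_k^2$ by $\sigma_s^2$. The probabilities of an input leaf, a noise leaf and three children are, respectively,

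$$
\frac{m+o(1)}\tau,\qquad \frac{1-m-b+o(1)}\tau,\qquad \frac{b+o(1)}\tau .
$$

Five or more children have probability $O(v^4)=o(1/\tau)$. With depth divided by $\tau$, these trees converge to the nonexplosive process of Sec. V. The mean number of children is

$$
g^2\mathbb E\phi'(\sqrt vZ)^2=1+(3b-1+o(1))/\tau ,
$$

which gives the mean-field threshold $b=1/3$.

To realize a given pair $(m,b)$, choose $\tau_*\to\infty$ and $v>0$ with $\tau_*\phi'''(0)^2v^2/6\to b$. Set $g^2=(1-1/\tau_*)/a_1(v)^2$. Then use Eq. (C2) to determine $\sigma_s^2+\sigma_n^2$, and split it in the ratio $m:(1-m-b)$.

### 2. Approximate diagonalization

Normalize $K$ and $\nu$ by $\mathbb EV_0$. Let $K_S$, for $S\subset[0,n)$, be the blocks of Appendix A. We write $\|\cdot\|_{\rm tr}$ for the trace norm.

**Lemma 5.** *If $n/\tau\to\infty$ slowly enough, then for every fixed $j$ and $D$,*

$$
\sum_{|S|=j}\big\|K_S-\tau^{-j}\pi_j(S/\tau)\,e_S\otimes e_S\big\|_{\rm tr}\to0, \tag{D1}
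$$

$$
\sum_{|S|>D}\operatorname{Tr}K_S\ \mathbf 1\{\operatorname{Tr}K_S>\tau^{-D-1/2}\}\to0 . \tag{D2}
$$

*Proof.* First take $n=\lceil M\tau\rceil$ with $M$ fixed. Consider all trees cut at depth $n$, including those with noise leaves or undecided nodes at depth $n$. With $S=S(\mathfrak t)$, put

$$
G_{\mathfrak t}=\sqrt{V_0\mathbb P_s(\mathfrak t)/v}\ \prod_{k\in S}\operatorname{sgn}s_k,\qquad G^*_{\mathfrak t}=\sqrt{\mathbb P_*(\mathfrak t)}\,e_S .
$$

Both families have total squared norm $1+o(1)$, and $G_{\mathfrak t}G^*_{\mathfrak t}\ge0$.

Call a tree *regular* if all its branchings are ternary and its input leaves have distinct depths. Under $\mathbb P_*$, a tree is regular with probability tending to one, and its number of leaves and branchings is tight. For a regular tree with $z$ undecided nodes,

$$
\frac{G_{\mathfrak t}}{G^*_{\mathfrak t}}=(V_n/v)^{z/2}\prod_{\text{internal nodes}}\frac{a_j(V_{k+1})}{a_j(v)} .
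$$

Equation (C4) gives $V_n/v\to1$ in probability, and

$$
\sum_{k\le n}\mathbb E|V_k-v|\lesssim Mm_*\sqrt v\to0 .
$$

The functions $a_1$ and $a_3$ are Lipschitz and nonzero at zero. The ratio therefore tends to one in probability, uniformly over regular trees with a bounded number of leaves and branchings.

For those trees, $\mathbb Ee_S^4=3^{|S|}$ is bounded, so the convergence also holds under the tilted law $e_S^2\,d\mathbb P$. Hence $\sum_{\mathfrak t}\langle G_{\mathfrak t},G^*_{\mathfrak t}\rangle\ge1-o(1)$, which implies

$$
\sum_{\mathfrak t}\|G_{\mathfrak t}-G^*_{\mathfrak t}\|^2\to0 . \tag{D3}
$$

For complete regular trees, $G_{\mathfrak t}=\pm F_{\mathfrak t}/\sqrt v$. Irregular trees have vanishing mass in both families. By Eq. (D3) and Cauchy–Schwarz, the contribution to $K$ from trees of height less than $n$ is within $o(1)$ in trace norm of

$$
\sum_{\mathfrak t\ \text{complete, regular}}\mathbb P_*(\mathfrak t)\,e_{S(\mathfrak t)}\otimes e_{S(\mathfrak t)} .
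$$

A tree in this sum with $k$ branchings and $l$ one-child nodes has probability

$$
\tau^{-3k-1}\big(m^{2k+1}b^ke^{-l/\tau}+o(1)\big).
$$

Summing over shapes and branching depths gives the Riemann sum for $\tau^{-2k-1}\pi_{2k+1}(S/\tau)$.

By Eq. (D3), and Eq. (A2) applied to $\mathbb P_*$, trees reaching depth $n$ contribute trace at most $2^je^{-mM/4}+o(1)$ to the blocks with $|S|\le j$. Letting $M\to\infty$ slowly proves Eq. (D1).

Finally, $\operatorname{Tr}K_S\le(1+o(1))\sum_{S(\mathfrak t)=S}\|G_{\mathfrak t}\|^2$. By Eq. (D3), the vector of these upper bounds is within $o(1)$ in $\ell^1$ of the law of $S$ under $\mathbb P_*$.

If $M$ grows slowly enough, then with $\mathbb P_*$-probability tending to one, no level up to $n$ has more than $z=\tau^{1/(4D+4)}$ nodes. The probability of this event together with a given label $S$, where $|S|>D$, is at most

$$
(z\varepsilon)^{D+1}=O(\tau^{-D-3/4}).
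$$

Blocks with trace above $\tau^{-D-1/2}$ therefore have total trace $o(1)$. This is Eq. (D2). ∎

### 3. Proof of Theorem 4

We may let $n/\tau$ grow so slowly that the step functions with values $\pi_j(S/\tau)$ converge to $\pi_j$ in $L^1$ for every fixed $j$.

By Eq. (D1), the blocks with $|S|\le D$ have total trace $1-\nu_D+o(1)$. By Eq. (D2), all but $o(1)$ of the remaining variance is private or lies in eigenvalues at most $\tau^{-D-1/2}=o(1/L)$. Lemma 3 therefore applies, and $\kappa\asymp1/L$.

The projection $P_j$ vanishes on blocks with $|S|>j$, and $e_S$ has degree $|S|$. Equation (D1) and the trace-norm Lipschitz bound for the resolvent give

$$
\kappa\,\mathrm{IPC}_j(L)=\Phi_j\Big(\frac1{\kappa\tau^j}\Big)+o(1). \tag{D4}
$$

Now multiply Eq. (B1) by $\kappa$. The private variance and the blocks with $|S|>D$ contribute $\nu_D+o(1)$, so

$$
L\kappa=\nu_D+\sum_{j\le D}\Phi_j\Big(\frac1{\kappa\tau^j}\Big)+o(1). \tag{D5}
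$$

For odd $j<D$, the argument of $\Phi_j$ tends to infinity, and $\Phi_j\to0$ by dominated convergence. For $j>D$, the argument tends to zero, and $\Phi_j\to p_j$.

The sequence $1/(\kappa\tau^D)$ is bounded. By Eq. (D5), each of its limit points satisfies $y[\nu_D+\Phi_D(y)]=\ell$. The left side increases strictly from zero to infinity, so the limit point is unique. Dividing Eq. (D4) by Eq. (D5) proves Eq. (8). ∎
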